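\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{indentfirst}

\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uut}{\mathbf{t}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IID}{\mathrm{IID}}
\newcommand{\Pois}{\operatorname{Pois}}

\title{One bit per parameter: optimal plug-in\\ e-variables and tests of randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
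\maketitle

\begin{abstract}
An $e$-variable for a composite hypothesis can be obtained by estimating the parameter, evaluating an $e$-variable designed for the estimated distribution, and dividing by a normalising factor. Potapov and Kalnishkan showed that a constant factor suffices for several one-parameter families, and asked which estimators give the optimal factor.

We prove that in every regular model with $d$ parameters the asymptotically optimal factor for bounded $e$-variables is exactly $2^d$. It is attained by adding to the maximum likelihood estimator normal noise with half of its own covariance, and every optimal estimator has this noise law. For normal data, Poisson data and IID data on a finite alphabet, the factor $2^d$ is valid at every sample size and for all $e$-variables. Deterministic estimators lose at most a further polynomial in $d$.

It follows that Levin's randomness deficiency with respect to the IID class on $d+1$ letters is attained at a computable estimate to within $d+O(\log d)$ bits, and that no computable estimator achieves less than $d-O(1)$. On an infinite alphabet, a randomised estimate loses at most two bits per distinct letter observed, plus a constant.
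\end{abstract}

\section{Introduction}

\subsection{History}

Testing a single distribution is easy. Any statistic can be calibrated by simulation, and any likelihood ratio is an \emph{$e$-variable}, that is, a non-negative statistic of mean at most $1$. For a parametric hypothesis the obvious shortcut is to estimate the parameter and test the estimated distribution. The data are then used twice, and the result need not be a valid test. This paper determines how much must be paid to make the shortcut valid, whatever tests are used for the individual distributions.

The same question arises in Algorithmic Information Theory. Levin's randomness deficiency \cite{levin} is extended to a class of distributions by taking the infimum over the class. For effectively compact classes this infimum is lower semicomputable \cite{bienvenu}, but the proof does not say where it is attained. Vovk \cite{vovk97,vovk16} showed that for the Bernoulli class it is attained, up to an additive constant, at the frequency of ones rounded to a grid of about $\sqrt n$ points. This describes the difference between IID and exchangeable binary sequences; see the survey \cite{vovk25}.

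Potapov and Kalnishkan \cite{pk} isolated the statistical content of Vovk's theorem. They call a family \emph{$e$-variable-approximable} if it has an estimator $\hat s$ with countable range and a constant $C$ such that $e_{\hat s(x)}(x)/C$ is an $e$-variable for the family whenever each $e_s$ is an $e$-variable for $\PP_s$. They established this property for one-parameter binomial, Poisson, uniform, normal and Cauchy families, and derived analogues of Vovk's theorem from it. They left open which nets and estimators give the optimal factor, and how the construction is related to the Minimum Description Length (MDL) principle.

There are other ways to handle a composite hypothesis. The log-optimal $e$-variable, or numeraire \cite{safe,numeraire}, requires a reverse information projection, which is rarely explicit. Universal inference \cite{ui} maximises the likelihood and can lose $(d/2)\log n$ in expected logarithm \cite{hao}. Approximate co-sufficient sampling \cite{acss,acssb} conditions on a noisy estimate, so the test has to be calibrated under a conditional distribution. Johnson \cite{johnson} showed that plugging in a posterior draw calibrates a particular $\chi^2$ statistic asymptotically.

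\subsection{Our contribution}

We show that the price of plugging in is one bit per parameter.

Our main result is Theorem~\ref{thm:main}. In every regular model with $d$ parameters, no estimator, deterministic or randomised, has an asymptotic factor below $2^d$. An explicit randomised estimator attains $2^d$ for bounded $e$-variables, and the law of its noise is the only optimal one. The constant depends on nothing but the dimension. The bound on the $e$-variables can be arbitrarily large, but it cannot be dropped in general: two Cauchy observations already admit no finite factor (Example~\ref{ex:cauchy}).

For the basic models no bound and no asymptotics are needed. Theorem~\ref{thm:finite} gives the factor $2^d$ at every sample size for normal, Poisson and finite-alphabet IID data. As a corollary we get an explicit $e$-variable within $d$ bits of the numeraire, against every alternative. Theorem~\ref{thm:countable} treats the full IID hypothesis on a countable alphabet. Theorem~\ref{thm:nets} returns to the deterministic estimators of \cite{pk} and shows that their optimal factor is $2^{d+O(\log d)}$.

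Regarding algorithmic randomness, Theorem~\ref{thm:converse} shows that on finite sample spaces the sufficient condition of \cite{pk} is also necessary, with the same factor. Theorems~\ref{thm:iid} and~\ref{thm:iid-count} then extend Vovk's theorem to all finite and countable alphabets, with the sharp leading term in the finite case.

Several of our tools are borrowed. The idea that a discretised estimator can be treated as almost non-random is Le Cam's \cite{lecam}. Lemma~\ref{lem:envelope} is the basic estimate of \cite{pk}; when all $\PP_s$ coincide it is the maximal leakage bound of \cite{leakage}. Lemma~\ref{lem:derand} uses a Poisson process in the manner of \cite{lielgamal}. We also use Stein's characterisation of the normal law and the shifted grids of dimension theory. The main new steps are the doubling inequality of Lemma~\ref{lem:double} and the midpoint argument for the lower bound.

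\section{Preliminaries}

\subsection{E-variables and estimators}

Let $\mathcal H=\{\PP_\theta\}_{\theta\in\Theta}$ be a family on $\mathcal X$ with jointly measurable densities $p_\theta(x)$ with respect to a $\sigma$-finite measure $\mu$. A statistic $E\ge0$ is an $e$-variable for $\mathcal H$ if $\EE_\theta E\le1$ for all $\theta$. A \emph{system of $e$-variables} is a jointly measurable family $e=\{e_s\}_{s\in\Theta}$ in which $e_s$ is an $e$-variable for $\{\PP_s\}$.

\begin{definition}[factor of an estimator]\label{dfn:factor}
An \emph{estimator} is a Markov kernel $K$ from $\mathcal X$ to $\Theta$. Put
\[
Ke(x)=\int e_s(x)\,K(x,\dd s),\qquad C(K,\theta)=\sup_e\EE_\theta Ke(X),
\]
where $e$ ranges over all systems. The \emph{factor} of $K$ is $C(K)=\sup_\theta C(K,\theta)$. We write $C_M(K,\theta)$ for the supremum over systems bounded by $M$. A \emph{net estimator} is a measurable function $\hat s:\mathcal X\to\Theta$ with countable range, regarded as a kernel.
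\end{definition}

Thus $C(K)$ is the least $C$ for which $Ke/C$ is always an $e$-variable for $\mathcal H$. The integral need not be computed: if $S$ is one draw from $K(X,\cdot)$, then $e_S(X)$ has the same mean as $Ke(X)$.

A family is $e$-variable-approximable with factor $C$ in the sense of \cite{pk} exactly when $C(\hat s)\le C$ for some net estimator. The continuous version of the notion in \cite{pk} uses partitions of unity, which are also kernels. Our lower bounds apply to both versions.

\subsection{Regular models}

\begin{definition}[regular model]\label{dfn:regular}
Let $\{\PP_{n,\theta}\}_{\theta\in\Theta}$, $n\ge1$, be families with a common Borel parameter set $\Theta\subseteq\R^d$ and densities continuous in $\theta$. They form a \emph{regular model} on a non-empty open set $\Theta_0\subseteq\Theta$ if there are statistics $\hat\theta_n$ and a continuous positive definite matrix function $I$ on $\Theta_0$ with the following properties. Whenever $\theta_n\to\theta_0\in\Theta_0$, under $\PP_{n,\theta_n}$,
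\begin{enumerate}[label=(r \roman*)]
\item\label{r1} $\sqrt n(\hat\theta_n-\theta_n)$ converges in law to $\mathcal N(0,I(\theta_0)^{-1})$;
\item\label{r2} the following statistic tends to $0$ in probability:
\[
\rho_n(x)=\sup_{s\in\Theta}\left|\frac{p_{n,s}(x)}{\sup_{t\in\Theta}p_{n,t}(x)}-\exp\Big(-\frac n2(s-\hat\theta_n)^{\top}I(\theta_0)(s-\hat\theta_n)\Big)\right|.
\]
\end{enumerate}
\end{definition}

These are the usual conclusions of likelihood theory for smooth identifiable models, with $\hat\theta_n$ the maximum likelihood estimator and $I$ the Fisher information \cite[Chapter III]{ih}. The observations need not be independent, and the model need not be an exponential family.

\subsection{Randomness tests}

Let $x$ and $y$ range over finite objects. A \emph{uniform randomness test} is a lower semicomputable (l.s.c.) function $f(x\mid\PP,y)$ which, for every distribution $\PP$ and every $y$, is an $e$-variable for $\{\PP\}$. There is a \emph{universal} test $\uut$, for which $f\le^\times\uut$ for every uniform test $f$ \cite{levin,gacs}. The test relative to a class $\mathcal P$ is the $\inf$-projection
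\[
\uut^{\mathcal P}(x\mid y)=\inf_{\PP\in\mathcal P}\uut(x\mid\PP,y).
\]
Binary logarithms of these tests are called \emph{randomness deficiencies}.

\subsection{Organisation}

Section~\ref{sec:stat} states the statistical results and Section~\ref{sec:alg} derives the algorithmic ones. Section~\ref{sec:disc} contains examples and open questions. Notation and the longer proofs are in the appendix.

\section{Optimal $e$-variable-approximability}\label{sec:stat}

\subsection{Main results on the optimal factor}

Our upper bounds rest on two lemmas. Let $\hat s$ be a function with countable range, defined on $\mathcal X$ or on a subset of it, with $p_{\hat s(x)}(x)>0$. Put
\[
c(\hat s,\theta)=\sum_{s}\ \sup_{x:\,\hat s(x)=s}\frac{p_\theta(x)}{p_s(x)},
\]
where $s$ runs over the range of $\hat s$.

\begin{lemma}\label{lem:envelope}
Let $\nu$ be a $\sigma$-finite measure on $\Theta$, and let $k,B_\theta\ge0$ be measurable functions with
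\begin{equation}\label{eq:envelope}
k(x,s)\,p_\theta(x)\le B_\theta(s)\,p_s(x)\qquad\text{for all }x,s.
\end{equation}
Then $\EE_\theta\int e_s(X)k(X,s)\,\nu(\dd s)\le\int B_\theta\,\dd\nu$ for every system $e$. In particular, $C(\hat s,\theta)\le c(\hat s,\theta)$ for a net estimator. Equality holds when $\mathcal X$ is finite and $\mu$ is the counting measure.
\end{lemma}

\begin{lemma}[doubling]\label{lem:double}
Let $p_\theta(x)=h(x)\exp(\eta(\theta)\cdot x-A(\theta))$ be densities with respect to the counting measure on $\Z^m$ or the Lebesgue measure on $\R^m$. Let $\mathcal X=\{h>0\}$ and $q_\theta=p_\theta*p_\theta$. Suppose that for a $\sigma$-finite measure $\nu$ and constants $a,b>0$,
\[
\int p_s(x)\,\nu(\dd s)=a,\qquad\int q_s(2x)\,\nu(\dd s)=b\qquad\text{for all }x\in\mathcal X.
\]
Then $k(x,s)=q_s(2x)/b$ satisfies \eqref{eq:envelope} with $\int B_\theta\,\dd\nu=a/b$. Hence the estimator $K(x,\dd s)=k(x,s)\nu(\dd s)$ has factor at most $a/b$.
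\end{lemma}

Here $K(x,\dd s)\propto p_s(x)^2\nu(\dd s)$: it is the posterior we would get by observing the same data twice. The next theorem shows that the large-sample form of this estimator is optimal in every regular model.

\begin{theorem}[one bit per parameter]\label{thm:main}
Consider a regular model on $\Theta_0\subseteq\R^d$.
\begin{enumerate}[label=(\alph*)]
\item Let $K_n^*(x,\cdot)=\mathcal N\big(\hat\theta_n,(2nI(\hat\theta_n))^{-1}\big)$, with a fixed default value used if $\hat\theta_n$ or the draw falls outside $\Theta_0$. For every compact $\Theta_1\subset\Theta_0$ and every $M<\infty$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_1}C_M(K_n^*,\theta)\le2^d .
\]
\item Let $V_n$ be balls centred at $\theta_0\in\Theta_0$, with radii $r_n\to0$ such that $\sqrt n\,r_n\to\infty$. For every $\varepsilon>0$ there is $M<\infty$ such that every sequence of estimators $K_n$ satisfies
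\[
\liminf_{n\to\infty}\ \sup_{\theta\in V_n}C_M(K_n,\theta)\ge2^d-\varepsilon .
\]
\item Suppose that $\limsup_n\sup_{\theta\in V_n}C_M(K_n,\theta)\le2^d$ for every $M$. Draw $\theta$ uniformly from $V_n$, then $X$ from $\PP_{n,\theta}$, then $S$ from $K_n(X,\cdot)$. Then $\sqrt n(S-\hat\theta_n)$ converges in law to $\mathcal N\big(0,\frac12I(\theta_0)^{-1}\big)$.
\end{enumerate}
\end{theorem}

The source of the constant is geometric. An adversary who knows $\theta$ can let $e_s$ bet that $\hat\theta_n$ falls at the midpoint of $\theta$ and $s$, where the two likelihoods agree. The map $\theta\mapsto(\theta+s)/2$ contracts volume by $2^d$, and on average over $\theta$ the adversary wins this factor against any estimator.

\begin{remark}
The theorem also applies to ordinary tests. Let $R_s$ be jointly measurable rejection regions with $\PP_s(R_s)\le\alpha$. Then $\II_{R_s}/\alpha$ is a bounded system. So the test that draws $S$ from $K_n^*$ and rejects when $X\in R_S$ has asymptotic level at most $2^d\alpha$, uniformly over all choices of the regions.
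\end{remark}

Let $\IID_{n,d}$ be the family of all IID distributions on $[0:d]^n$, and let $N_i=N_i(x)$ be the number of occurrences of the letter $i$ in $x$.

\begin{theorem}\label{thm:finite}
The following hold for all $n,d\ge1$.
\begin{itemize}
\item For $\{\mathcal N(\theta,\Id)^{\otimes n}\}_{\theta\in\R^d}$ the least possible factor is $2^d$. It is attained by $K(x,\cdot)=\mathcal N(\bar x,\Id/(2n))$.
\item For $\{\Pois(\theta)^{\otimes n}\}_{\theta\in(0,\infty)^d}$ the least possible factor is $2^d$. It is attained by drawing the coordinates $s_i$ independently from the gamma distributions with shapes $2n\bar x_i+1$ and rate $2n$.
\item For $\IID_{n,d}$, the Dirichlet distribution with parameters $2N_0+1,\dots,2N_d+1$ has factor at most
\[
\prod_{j=1}^d\frac{2n+j}{n+j}<2^d .
\]
For fixed $d$, the infimum of the factors of all estimators tends to $2^d$ as $n\to\infty$.
\end{itemize}
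\end{theorem}

The numeraire against an alternative $\mathbb Q$ is the $e$-variable $E^*$ with $\EE_{\mathbb Q}[E'/E^*]\le1$ for all $e$-variables $E'$ \cite{numeraire}. Theorem~\ref{thm:finite} gives an approximation to it that involves no optimisation.

\begin{corollary}
Take a family from Theorem~\ref{thm:finite}, with its estimator $k(x,s)\nu(\dd s)$. Let $\mathbb Q$ be any distribution with density $q$, and put $m(s)=\int q(x)k(x,s)\mu(\dd x)$. Then
\[
E(x)=2^{-d}\,q(x)\int\frac{k(x,s)^2}{m(s)\,p_s(x)}\,\nu(\dd s)
\]
is an $e$-variable for the family. Every $e$-variable $E'$ for the family satisfies $\EE_{\mathbb Q}[E'/E]\le2^d$, and hence $\EE_{\mathbb Q}\log_2(E'/E)\le d$.
\end{corollary}

It is enough to pay for the parameters that are actually fitted. Let $\IID_n$ be the family of all IID distributions on $\N^n$. For $x\in\N^n$, let $K^\circ(x,\cdot)$ be the Dirichlet distribution on the letters that occur in $x$, with parameters $2N_i+1$. Put
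\[
w(x)=\prod_{i:\,N_i\ge1}\Big(\frac12-4^{-N_i}\Big).
\]

\begin{theorem}\label{thm:countable}
For every system $e$, the statistic $w(x)\,K^\circ e(x)$ is an $e$-variable for $\IID_n$.
\end{theorem}

A letter seen once costs two bits, a frequent letter costs about one bit, and an unseen letter costs nothing.

\subsection{Approximation from a net}

The original definition in \cite{pk} asks for a deterministic estimator. On finite sets, randomisation can be removed at a logarithmic cost.

\begin{lemma}\label{lem:derand}
Let the densities be positive, and let $\Gamma\subseteq\mathcal X$ and $\Lambda\subseteq\Theta$ be non-empty sets with at most $J$ elements each. Suppose that an estimator $k(x,s)\nu(\dd s)$ satisfies \eqref{eq:envelope} with $\int B_\theta\,\dd\nu\le C$ for all $\theta\in\Lambda$. Then there is $\hat s:\Gamma\to\Theta$ with $c(\hat s,\theta)\le10\,C\log^2(4J)$ for all $\theta\in\Lambda$.
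\end{lemma}

Applied to a whole sample space, this lemma would give a factor growing with $n$. We apply it to local pieces instead, arranged so that each parameter is close to at most $d+1$ of them.

\begin{theorem}\label{thm:nets}
There is an absolute constant $c_0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $n,d\ge1$, each family of Theorem~\ref{thm:finite} is $e$-variable-approximable from a net with factor $c_0d^42^d$.
\item Every regular model has net estimators $\hat s_n$ such that, for every compact $\Theta_1\subset\Theta_0$ and every $M<\infty$,
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_1}C_M(\hat s_n,\theta)\le c_0d^52^d .
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}(b), these bounds are optimal up to the powers of $d$.

\section{Approximations of the randomness deficiency $\inf$-projection}\label{sec:alg}

We need a standard trimming lemma; compare \cite[Lemma 4]{pk}.

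\begin{lemma}\label{lem:trim}
Suppose that $E(x,y)$ is l.s.c.\ and that, for every $y$, the function $E(\cdot,y)$ is an $e$-variable for a class $\mathcal P_y$. Then $E(x,y)\le^\times\uut^{\mathcal P_y}(x\mid y)$.
\end{lemma}

We call $\mathcal P_y=\{\PP_{y,\theta}\}_{\theta\in\Theta_y}$ a \emph{computable sequence of finite families} if the following can be computed from $y$: a finite sample space $\mathcal X_y$, a rational polytope $\Theta_y$, and the map $\theta\mapsto\PP_{y,\theta}$, which we assume to be injective. A \emph{computable estimator} is an algorithm that maps $y$ and $x\in\mathcal X_y$ to a rational point $\hat s_y(x)\in\Theta_y$ under which $x$ has positive probability. (At a point of probability zero the universal test is infinite.)

\begin{theorem}\label{thm:converse}
For every computable sequence of finite families and every computable estimator,
\[
\max_{x\in\mathcal X_y}\frac{\uut(x\mid\PP_{y,\hat s_y(x)},y)}{\uut^{\mathcal P_y}(x\mid y)}=^\times C(\hat s_y),
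\]
with constants independent of $y$.
\end{theorem}

The inequality $\le^\times$ is a uniform version of \cite[Theorem 5]{pk}. The reverse inequality turns statistical lower bounds into algorithmic ones.

\begin{theorem}\label{thm:iid}
Let $y=(n,d)$. There is a computable estimator for $\IID_{n,d}$ such that, for all $n,d\ge1$ and all $x\in[0:d]^n$,
\[
\uut^{\IID_{n,d}}(x\mid y)\le\uut(x\mid\PP_{\hat s(x)},y)\le^\times d^42^d\,\uut^{\IID_{n,d}}(x\mid y).
\]
Conversely, for every computable estimator, every $d$ and all sufficiently large $n$, some $x$ satisfies
\[
\uut(x\mid\PP_{\hat s(x)},y)\ge^\times2^d\,\uut^{\IID_{n,d}}(x\mid y).
\]
The constants do not depend on $n$ or $d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:envelope}, $C(\hat s)=\max_\theta c(\hat s,\theta)$. The net from Theorem~\ref{thm:nets}(a) is finite, and moving its points to sufficiently close rational points multiplies the factor by less than $2$. The factor of a rational-valued estimator is a computable real number. So an exhaustive search finds, given $y$, an estimator with factor less than $2\lceil c_0\rceil d^42^d$.

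On the other hand, by Theorem~\ref{thm:finite}, every estimator has factor at least $2^{d-1}$ once $n$ is large. Theorem~\ref{thm:converse} now gives both claims.
\end{proof}

The class $\IID_n$ is infinite-dimensional and not compact. Its test still has an explicit l.s.c.\ approximation.

\begin{theorem}\label{thm:iid-count}
For all $n\ge1$ and $x\in\N^n$,
\[
\uut^{\IID_n}(x\mid n)\le\int\uut(x\mid\PP_s,n)\,K^\circ(x,\dd s)\le^\times\frac{\uut^{\IID_n}(x\mid n)}{w(x)} .
\]
\end{theorem}

\begin{proof}
An average is at least the infimum. The middle term is l.s.c., being the integral of a non-negative l.s.c.\ function with respect to a computable measure. By Theorem~\ref{thm:countable}, its product with $w$ is an $e$-variable for $\IID_n$, so Lemma~\ref{lem:trim} applies.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Discussion of Definition~\ref{dfn:factor}}

The amount of noise matters. In particular, the ordinary posterior does not give a finite factor.

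\begin{example}
For $\{\mathcal N(\theta,\Id)\}_{\theta\in\R^d}$, let $K(x,\cdot)=\mathcal N(x,v\,\Id)$ with $v>0$. The ratio $k(x,s)p_\theta(x)/p_s(x)$ is largest at $x=s+v(\theta-s)$, where it equals
\[
(2\pi v)^{-d/2}\exp\big(-(1-v)|s-\theta|^2/2\big).
\]
The bound of Lemma~\ref{lem:envelope} is exact here: take for $e_s$ the normalised indicator of a small ball around the maximiser and use Fatou's lemma. So $C(K)=(v(1-v))^{-d/2}$ for $v<1$, and $C(K)=\infty$ for $v\ge1$. The factor blows up both at the maximum likelihood estimator ($v\to0$) and at the posterior ($v=1$).
\end{example}

This clarifies the relation with MDL. A two-part code also states the parameter at the scale $n^{-1/2}$, and pays about $(d/2)\log_2n$ bits for it \cite{rissanen}. In $c(\hat s,\theta)$ only the net points near $\theta$ matter, which is why our price does not grow with $n$. The best resolution is that of the posterior for a sample twice as long.

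The next example explains the bound $M$ in Theorem~\ref{thm:main}(a).

\begin{example}\label{ex:cauchy}
Samples from the Cauchy location family form a regular model. By translation invariance, Theorem~\ref{thm:main}(a) holds for it uniformly on the whole line. A single observation is $e$-variable-approximable \cite{pk}. Nevertheless, for each even sample size $n=2m$, every estimator has infinite factor.

Let $L\ge1$ be an integer, $i\in[-2L:-L]$ and $j\in[L:2L]$. Let $\Gamma_{ij}$ be the unit cube whose centre has $m$ coordinates equal to $i$ followed by $m$ coordinates equal to $j$. Constants below depend only on $m$. For $s\ge0$ we have $\PP_s(\bigcup_j\Gamma_{ij})\le^\times L^{-2m}$. So, for fixed $i$, a constant multiple of
\[
L^{2m}\,\II\{s\ge0\}\,\II\Big\{x\in\bigcup_j\Gamma_{ij}\Big\}
\]
is a system of $e$-variables. Since $p_i\ge^\times L^{-2m}$ on $\Gamma_{ij}$,
\[
C(K,i)\ge^\times\sum_j\int_{\Gamma_{ij}}K\big(x,[0,\infty)\big)\,\dd x .
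\]
Symmetrically, $C(K,j)\ge^\times\sum_i\int_{\Gamma_{ij}}K(x,(-\infty,0))\,\dd x$. Adding these $2(L+1)$ inequalities gives $2(L+1)C(K)\ge^\times(L+1)^2$, and $L$ is arbitrary.
\end{example}

\subsection{Further research}

We have determined the optimal factor of net estimators only up to a polynomial in $d$, and our nets come from a probabilistic argument. It would be interesting to find the exact overhead, and nets for which $\hat s$ can be evaluated quickly.

Theorem~\ref{thm:main} does not cover singular models such as mixtures, where the answer should depend on the geometry of the singularity. We also do not know the best weights for rare letters in Theorem~\ref{thm:countable}.

\appendix

\section{Notation}

\begin{itemize}
\item $\e=2.71\ldots$, and $\log$ is the natural logarithm.
\item $|v|$ is the Euclidean norm, $\Id$ is the identity matrix, and $\bar x$ is the sample mean.
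\item $\varphi$ is the standard normal density on $\R^d$.
\item $\Pois(\theta)$ is the product of the Poisson distributions with means $\theta_i$, and $\Pois_\theta(\cdot)$ is its probability mass function.
\item $[l:r]$ is the set of integers from $l$ to $r$, and $\II$ denotes an indicator.
\item $a\le^\times b$ means $a\le Cb$ for a constant $C>0$; similarly for $\ge^\times$ and $=^\times$.
\end{itemize}

\section{Proofs about $e$-variable-approximability}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
By Tonelli's theorem and \eqref{eq:envelope},
\[
\iint e_s(x)k(x,s)p_\theta(x)\,\mu(\dd x)\,\nu(\dd s)\le\int B_\theta(s)\,\EE_se_s\,\nu(\dd s)\le\int B_\theta\,\dd\nu .
\]
For a net estimator, take for $\nu$ the counting measure on its range and put $k(x,s)=\II\{\hat s(x)=s\}$. If $\mathcal X$ is finite, the supremum for $s$ in $c(\hat s,\theta)$ is attained at some $x_s$, and $e_s=\II_{\{x_s\}}/p_s(x_s)$ gives equality.
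\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
We have $q_s(z)=(h*h)(z)\exp(\eta(s)\cdot z-2A(s))$. With $g=\sqrt{p_sp_\theta}$ this gives
\begin{equation}\label{eq:conv}
q_s(2x)\frac{p_\theta(x)}{p_s(x)}=(h*h)(2x)\,\e^{(\eta(s)+\eta(\theta))\cdot x-A(s)-A(\theta)}=(g*g)(2x).
\end{equation}
By the Cauchy--Schwarz inequality, $(g*g)(2x)\le\int g^2\,\dd\mu$. So \eqref{eq:envelope} holds with $B_\theta(s)=b^{-1}\int p_sp_\theta\,\dd\mu$. By Tonelli's theorem, $\int B_\theta\,\dd\nu=a/b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:derand}]
Put $\ell=\log(4J)$, $\bar k(s)=\sum_{x\in\Gamma}k(x,s)$ and $\bar p(x)=\max_{\theta\in\Lambda}p_\theta(x)$. Note that $\int\bar k\,\dd\nu\le J$. Take a Poisson point process with intensity $2\ell\,\nu(\dd s)\,\dd t$ on $\{(s,t):0<t\le\bar k(s)\}$. Say that a point $(s,t)$ \emph{serves} $x\in\Gamma$ if
\[
t\le k(x,s)\qquad\text{and}\qquad\bar p(x)\le2C\,p_s(x).
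\]
By \eqref{eq:envelope}, the mean of $\bar p(x)/p_s(x)$ under $k(x,s)\nu(\dd s)$ is at most $C$. By Markov's inequality, the region serving $x$ has total intensity at least $\ell$. So $x$ is left unserved with probability at most $\e^{-\ell}=1/(4J)$.

If $(s,t)$ serves $x$ and $\theta\in\Lambda$, then
\[
p_\theta(x)/p_s(x)\le\phi_\theta(s,t):=\min\{2C,\,B_\theta(s)/t\}.
\]
Splitting the integral at $t=B_\theta(s)/(2C)$ and $t=JB_\theta(s)/C$, we get
\[
\int_0^{\bar k(s)}\phi_\theta(s,t)\,\dd t\le B_\theta(s)+B_\theta(s)\log(2J)+\frac CJ\,\bar k(s).
\]
Hence $\iint\phi_\theta\,\dd t\,\dd\nu\le C(2+\log(2J))\le2C\ell$.

Let $\Phi_\theta$ be the sum of $\phi_\theta$ over the points of the process. The exponential formula for Poisson processes and the inequality $\e^z-1\le2z$ on $[0,1]$ give
\[
\EE\exp\frac{\Phi_\theta}{2C}=\exp\Big(2\ell\iint\big(\e^{\phi_\theta/(2C)}-1\big)\,\dd t\,\dd\nu\Big)\le\e^{4\ell^2}.
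\]
So $\Phi_\theta>10C\ell^2$ has probability at most $\e^{-\ell^2}\le1/(4J)$.

With probability at least $1/2$, every $x\in\Gamma$ is served and $\Phi_\theta\le10C\ell^2$ for every $\theta\in\Lambda$. Fix such a realisation, and let $\hat s(x)$ be the first coordinate of a point serving $x$. Then $c(\hat s,\theta)\le\Phi_\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In both proofs we make a linear change of parameter so that $I(\theta_0)=\Id$, and we omit the index $n$ from distributions and densities.

\begin{proof}[Proof of the upper bound (a)]
By compactness it suffices to bound the upper limit of $C_M(K_n^*,\theta_n)$ for a sequence $\theta_n\to\theta_0\in\Theta_0$. Put $Y=\sqrt n(\hat\theta_n-\theta_n)$ and $u=\sqrt n(s-\theta_n)$, where $s$ is the normal draw. Choose $\varepsilon_n\to0$ with $\PP_{\theta_n}(\rho_n>\varepsilon_n)\to0$. Fix $R$ and consider the event
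\[
G=\{\rho_n\le\varepsilon_n,\ |Y|\le R,\ |u|\le R\}.
\]
For large $n$ the default value is not used on $G$. Uniformly on $G$, the conditional density of $u$ given $x$ is $(1+o(1))\pi^{-d/2}\e^{-|u-Y|^2}$, and
\[
\frac{p_{\theta_n}(x)}{p_s(x)}=(1+o(1))\,\e^{(|u-Y|^2-|Y|^2)/2}.
\]
Since $|u-Y|^2+|Y|^2\ge|u|^2/2$, the product of these two quantities is at most $(1+o(1))\pi^{-d/2}\e^{-|u|^2/4}$. This bound integrates to $2^d+o(1)$. By Lemma~\ref{lem:envelope},
\[
C_M(K_n^*,\theta_n)\le2^d+o(1)+M\Pr(G^c).
\]
The variables $Y$ and $u$ are tight, so $\limsup_n\Pr(G^c)\to0$ as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound (b) and of uniqueness (c)]
We index distributions by the local parameter $h=\sqrt n(\theta-\theta_0)$ and put $Y=\sqrt n(\hat\theta_n-\theta_0)$. In these coordinates the sets $V_n$ are dilates of a fixed ellipsoid by factors tending to infinity. Conditions \ref{r1} and \ref{r2} hold along every sequence $h_n\in V_n$, hence uniformly in $h\in V_n$.

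Draw $H$ uniformly from $V_n$, then $X$ from $\PP_H$, then $U$ from $K_n(X,\cdot)$. Put $W=Y-U$. Note that $H$ and $U$ are conditionally independent given $X$.

\emph{Step 1: the posterior of $H$.} Let $L_x(h)=p_h(x)/\sup_tp_t(x)$ and $Z(x)=\int_{V_n}L_x(h)\,\dd h$. The posterior density of $H$ on $V_n$ is $L_x/Z(x)$. Since $Y-H$ is tight, the distance from $Y$ to the complement of $V_n$ tends to infinity in probability.

For fixed $R$, let $m_R\le1$ be the posterior probability of $|H-Y|\le R$. By \ref{r2} and \ref{r1} respectively,
\[
Zm_R\to(2\pi)^{d/2}\int_{|z|\le R}\varphi\quad\text{in probability},\qquad\EE\,m_R\to\int_{|z|\le R}\varphi .
\]
For large $R$ the second relation forces $m_R$ to be close to $1$ with high probability. Hence $Z\to(2\pi)^{d/2}$ in probability. So there are $\varepsilon_n\to0$ and sets $G_n$ with $\Pr(X\in G_n)\to1$ such that, for $x\in G_n$:
\begin{itemize}
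\item $\rho_n(x)\le\varepsilon_n$;
\item the ball of radius $1/\varepsilon_n$ around $Y$ lies in $V_n$;
\item the posterior density differs from $\varphi(h-Y)$ by at most $\varepsilon_n$ on $V_n$.
\end{itemize}

\emph{Step 2: the systems of $e$-variables.} Let $T$ be a smooth diffeomorphism of $\R^d$ that is the identity outside a compact set. For (b) only the identity map is needed. Let $g$ be the density of $2T(\xi)$ for a standard normal vector $\xi$; it is positive and continuous. Put
\[
F_T(w)=\frac{\varphi(2T(w)-w)}{g(2T(w))}=2^d\,|\det T'(w)|\,\frac{\varphi(2T(w)-w)}{\varphi(w)}.
\]
This function is bounded and continuous. It equals $2^d$ when $T$ is the identity.

Fix $\varepsilon\in(0,1)$ and let $\gamma=\frac12\int_{|z|\le1}\varphi$. Choose $R$ so large that $\kappa=\frac12\e^{R^2/2}$ satisfies $\varepsilon\gamma\kappa\ge\sup F_T+1$. Then choose $\delta>0$ so small that
\begin{equation}\label{eq:delta}
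\frac{\min_{|z|\le\delta}\varphi(2T(w)-w+z)}{\max_{|z|\le2\delta}g(2T(w)+z)}\ge F_T(w)-\varepsilon\qquad\text{for }|w|\le R.
\end{equation}
Put $R'=\delta+2\max_{|w|\le R}|T(w)|$ and
\[
A_{h,u}=\{x:\ |h-u-2T(Y-u)|\le\delta\}.
\]
When $T$ is the identity, this event says that $Y$ is near the midpoint of $h$ and $u$. By \ref{r1} and a subsequence argument,
\begin{equation}\label{eq:prob}
\PP_u(A_{h,u})=\int_{|z|\le\delta}g(h-u+z)\,\dd z+o(1)
\end{equation}
uniformly over pairs with $u\in V_n$ and $|h-u|\le R'$. The integral is bounded away from zero on these pairs. For $h\in V_n$ define
\[
e^h_u=(1-\varepsilon)\frac{\II_{A_{h,u}}}{\PP_u(A_{h,u})}+\varepsilon\kappa\,\II\{p_h\ge\kappa p_u\},
\]
omitting the first term for all other pairs. Since $\PP_u(p_h\ge\kappa p_u)\le1/\kappa$, each $e^h$ is a system of $e$-variables. For large $n$ it is bounded by a constant $M$ that does not depend on $n$, $h$ or $K_n$.

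\emph{Step 3: averaging over $h$.} Fix $x\in G_n$ and an arbitrary value $u$ of the estimator, and put $w=Y-u$. The estimates below are uniform in $x$ and $u$, for large $n$.

Suppose that $|w|\le R$, so that $u\in V_n$. We have $x\in A_{h,u}$ exactly when $h=Y+2T(w)-w+z$ with $|z|\le\delta$. Such $h$ lie in $V_n$ and satisfy $|h-u|=|2T(w)+z|\le R'$. Let $v_\delta$ be the volume of a ball of radius $\delta$. The posterior probability of these $h$ is at least $(1-o(1))v_\delta$ times the numerator in \eqref{eq:delta}. For each of them, by \eqref{eq:prob}, $\PP_u(A_{h,u})$ is at most $(1+o(1))v_\delta$ times the denominator. Therefore
\[
\EE\big[e^H_u(x)\mid X=x\big]\ge(1-\varepsilon)(F_T(w)-\varepsilon)-o(1).
\]

Suppose that $|w|>R$. Then $\kappa L_x(u)\le\frac12+\kappa\varepsilon_n$, whereas $L_x(h)\ge\e^{-1/2}-\varepsilon_n$ for $|h-Y|\le1$. So $p_h(x)\ge\kappa p_u(x)$ on a set of $h$ of posterior probability at least $\gamma$, and
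\[
\EE\big[e^H_u(x)\mid X=x\big]\ge\varepsilon\kappa\gamma\ge F_T(w)+1 .
\]

By the conditional independence of $H$ and $U$, the two cases give
\begin{equation}\label{eq:key}
\sup_{h\in V_n}C_M(K_n,h)\ge\EE\,e^H_U(X)\ge(1-\varepsilon)\,\EE F_T(W)-\varepsilon+\Pr(|W|>R)-o(1).
\end{equation}
Taking $T$ to be the identity proves (b), since $\varepsilon$ is arbitrary.

\emph{Step 4: uniqueness.} Assume the hypothesis of (c). With $T$ the identity, \eqref{eq:key} gives $\limsup_n\Pr(|W|>R)\le\varepsilon(2^d+1)$. So the laws of $W$ are tight. Let $\omega$ be any of their weak limit points. Letting $\varepsilon\to0$ in \eqref{eq:key} gives $\int F_T\,\dd\omega\le2^d$ for every $T$.

Take $T(w)=w+t\psi(w)$, where $\psi$ is a smooth compactly supported vector field and $|t|$ is small. Then, uniformly in $w$,
\[
F_T(w)=2^d\big(1+t(\operatorname{div}\psi(w)-2w\cdot\psi(w))\big)+O(t^2).
\]
Both signs of $t$ are allowed, so $\int(\operatorname{div}\psi-2w\cdot\psi)\,\dd\omega=0$. Substituting $\psi=\e^{|w|^2}\chi$, we get $\int\operatorname{div}\chi(w)\,\e^{|w|^2}\omega(\dd w)=0$ for every smooth compactly supported field $\chi$. Thus the measure $\e^{|w|^2}\omega(\dd w)$ has zero distributional gradient, and is a multiple of the Lebesgue measure. Hence $\omega=\mathcal N(0,\Id/2)$. This law is symmetric, so it is also the limit law of $U-Y$, which proves (c).
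\end{proof}

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:countable}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition \eqref{eq:envelope} involves only likelihood ratios, so we may check it for a sufficient statistic. After rescaling the parameter, this reduces the normal and Poisson cases to $n=1$. We apply Lemma~\ref{lem:double}.

In these two cases $q_s$ is the density of $\mathcal N(2s,2\,\Id)$ or $\Pois(2s)$. With $\nu$ the Lebesgue measure, $a=1$ and $b=2^{-d}$.

For $\IID_{n,d}$ use the multinomial vector $N$, and let $\nu$ be the uniform distribution on the open simplex. Then $q_s$ is multinomial with $2n$ trials. Under the mixture over $\nu$ all count vectors with a given sum are equally likely, so
\[
a=\binom{n+d}{d}^{-1},\qquad b=\binom{2n+d}{d}^{-1},\qquad\frac ab=\prod_{j=1}^d\frac{2n+j}{n+j}.
\]
Inequality \eqref{eq:envelope} extends to the boundary of the simplex by continuity. In all three cases $q_s(2x)\nu(\dd s)/b$ is the stated estimator.

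For the lower bounds, consider $\IID_{j,d}$ and, for fixed $n$, the families $\{\mathcal N(\sqrt j\,\theta,\Id)^{\otimes n}\}_\theta$ and $\{\Pois(j\theta)^{\otimes n}\}_\theta$. As $j\to\infty$, each is a regular model on the interior of its parameter set, with $\hat\theta_j$ the maximum likelihood estimator. Indeed, \ref{r1} is the central limit theorem. On the ellipsoid $j(s-\hat\theta_j)^\top I(\theta_0)(s-\hat\theta_j)\le R^2$, the approximation \ref{r2} follows from Taylor's formula. Outside it, the normalised likelihood is at most $\e^{-R^2/2}+o(1)$ in probability, because the log-likelihood is concave. Letting $R\to\infty$ gives \ref{r2}.

By Theorem~\ref{thm:main}(b), the infimum of the factors has lower limit at least $2^d$ as $j\to\infty$. In the normal and Poisson cases the set of distributions does not depend on $j$, so the bound holds exactly.
\end{proof}

\begin{proof}[Proof of the corollary]
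For $\nu$-almost every $s$ we have $0<m(s)<\infty$, since $k$ is positive and $\int m\,\dd\nu=1$. The functions $e_s(x)=q(x)k(x,s)/(m(s)p_s(x))$ form a system, and $E=2^{-d}Ke$. So $E$ is an $e$-variable. Where $q(x)>0$, Jensen's inequality gives $1/Ke(x)\le\int e_s(x)^{-1}K(x,\dd s)$. Therefore
\[
\EE_{\mathbb Q}\frac{E'}{Ke}\le\iint E'(x)\,p_s(x)\,m(s)\,\mu(\dd x)\,\nu(\dd s)\le\int m\,\dd\nu=1 .
\]
The logarithmic bound follows by Jensen's inequality again.
\end{proof}

The next two proofs compare IID and Poisson likelihoods. Let $x$ have length $n$ and count vector $N$. Let $\lambda$ be a non-negative vector with finite sum $\sigma$, positive on the letters of $x$, and put $s(\lambda)=\lambda/\sigma$. Since $\e^{-\sigma}\sigma^n\le\e^{-n}n^n$, every distribution $\theta$ on the alphabet satisfies
\begin{equation}\label{eq:poisson}
\frac{\PP_\theta(x)}{\PP_{s(\lambda)}(x)}\le\frac{\e^{-n}n^n\prod_i\theta_i^{N_i}}{\e^{-\sigma}\sigma^n\prod_is(\lambda)_i^{N_i}}=\frac{\Pois_{n\theta}(N)}{\Pois_\lambda(N)} .
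\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
We start with one letter. Let $\gamma_m(\lambda)=2\Pois_{2\lambda}(2m)$ be the gamma density with shape $2m+1$ and rate $2$. For $\tau\ge0$ put $g_j=\sqrt{\Pois_\lambda(j)\Pois_\tau(j)}$. By \eqref{eq:conv},
\[
\gamma_m(\lambda)\frac{\Pois_\tau(m)}{\Pois_\lambda(m)}=2\sum_{j=0}^{2m}g_jg_{2m-j}.
\]
The terms are proportional to $\binom{2m}{j}$. So, for $m\ge1$, the two extreme terms make up the fraction $2\cdot4^{-m}$ of the sum. Hence
\[
\Big(\frac12-4^{-m}\Big)\gamma_m(\lambda)\frac{\Pois_\tau(m)}{\Pois_\lambda(m)}=\sum_{j=1}^{2m-1}g_jg_{2m-j}\le\sum_{j\ge1}g_j^2=:\beta_\tau(\lambda),
\]
and $\int_0^\infty\beta_\tau(\lambda)\,\dd\lambda=1-\e^{-\tau}$.

Now fix $\theta$, put $\tau_i=n\theta_i$, and consider the sequences $x$ whose set of letters is a given finite set $S$. If $\lambda_i$, $i\in S$, are independent with densities $\gamma_{N_i}$, and $\lambda_i=0$ for $i\notin S$, then $s(\lambda)$ has the law $K^\circ(x,\cdot)$. By \eqref{eq:poisson},
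\[
w(x)\prod_{i\in S}\gamma_{N_i}(\lambda_i)\cdot\frac{\PP_\theta(x)}{\PP_{s(\lambda)}(x)}\le\prod_{i\notin S}\e^{-\tau_i}\prod_{i\in S}\beta_{\tau_i}(\lambda_i).
\]
By the calculation in Lemma~\ref{lem:envelope}, with $\lambda$ as the variable of integration, these sequences contribute at most
\[
\prod_{i\notin S}\e^{-\tau_i}\prod_{i\in S}(1-\e^{-\tau_i})
\]
to $\EE_\theta[w\,K^\circ e]$. This is the probability that a $\Pois(n\theta)$ vector has support $S$. So the sum over all $S$ is at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nets}}

We use shifted grids. For $r>0$ and $j\in[0:d]$, let $\mathcal Q_j$ consist of the cubes
\[
Q=\prod_{i=1}^d[z_i,\,z_i+dr),\qquad z_i\in jr+(d+1)r\Z .
\]
Each real number is missed by these intervals for exactly one $j$. A point of $\R^d$ has only $d$ coordinates, so it lies in a cube of some $\mathcal Q_j$. We \emph{assign} it to the cube with the least such $j$. For each $j$, the enlarged cubes $Q^+=\prod_i[z_i-r/2,\,z_i+dr+r/2)$ tile $\R^d$.

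\begin{proof}[Proof for normal and Poisson distributions]
By sufficiency we may take $n=1$. We shall bound $c(\hat s,\theta)$. Represent data and parameters by the points $a=x/\sqrt2$, $b=\theta/\sqrt2$ in the normal case, and $a_i=\sqrt{x_i}$, $b_i=\sqrt{\theta_i}$ in the Poisson case. The likelihood is $\e^{-D(a,b)}$ times a function of $a$, where respectively
\[
D(a,b)=|a-b|^2,\qquad D(a,b)=\sum_i\Big(2a_i^2\log\frac{a_i}{b_i}-a_i^2+b_i^2\Big).
\]
In both cases $D(a,b)\ge|a-b|^2$, since $\log z\ge1-1/z$.

For an even integer $r_0$, put
\[
r=r_0d,\quad A=(d+1)r,\quad\delta=\frac1{8dA},\quad J=(A/\delta)^d,\quad C'=10\cdot2^d\log^2(4J).
\]
We have $\log J\le d\log(32r_0^2d^5)$. So we can fix an absolute $r_0$ such that, for all $d$,
\begin{equation}\label{eq:r0}
1+\log C'<r^2/4,\qquad\sum_{v\in\Z^d\setminus\{0\}}\e^{-r^2|v|^2/4}\le2^d\e^{-r^2/8}\le1/J .
\end{equation}

\emph{Step 1: discretising one cube.} Divide $\R^d$ into \emph{cells} $\prod_i[k_i\delta,(k_i+1)\delta)$, $k\in\Z^d$. Each cube $Q$ is a union of cells, and $Q^+$ is a union of $J$ cells. Let $a,a'\in Q$ be data points in the same cell. Let $b\in Q^+$ be a parameter point, and $b'$ the upper corner of its cell. We claim that
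\begin{equation}\label{eq:round}
|D(a,b)-D(a',b)|\le1,\qquad D(a,b')\le D(a,b)+1 .
\end{equation}
As $8A\cdot d\delta=1$, it is enough to bound the relevant partial derivatives by $8A$. In the normal case they are at most $2A$ in absolute value.

In the Poisson case, $\partial D/\partial b_i=2(b_i-a_i)(b_i+a_i)/b_i\le4A$, which gives the second inequality. For the first, suppose that $a_i\ne a_i'$. Their squares are distinct integers, so $1\le\delta(a_i+a_i')$, and both numbers are at least $2A$. For $z$ between them we have $|z-b_i|\le A$ and hence $b_i\ge z/2$. The derivative in $a_i$ at $z$ is $4z\log(z/b_i)$, whose absolute value is at most $4z\cdot A/(z/2)=8A$.

\emph{Step 2: an estimator on one cube.} Let $Q$ contain a data point. Let $\Gamma$ consist of one data point from each cell of $Q$ that has any. Let $\Lambda$ consist of the upper corners of the cells of $Q^+$ that contain parameter points. Lemmas~\ref{lem:double} and~\ref{lem:derand} give a function $\hat s_Q$ on $\Gamma$ with $c(\hat s_Q,b')\le C'$ for all $b'\in\Lambda$.

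Let $a'\in\Gamma$ and $s=\hat s_Q(a')$, and let $b'$ be the upper corner of the cell of $a'$. Letting $b\to a'$ in \eqref{eq:round} gives $D(a',b')\le1$. Since $\e^{D(a',s)-D(a',b')}\le C'$, we get
\[
|a'-s|^2\le D(a',s)\le1+\log C'<r^2/4 .
\]
So $s\in Q^+$, and \eqref{eq:round} applies to $s$.

Extend $\hat s_Q$ to all data points of $Q$ by making it constant on cells. For $a$ in the cell of $a'$, and any parameter point $b\in Q^+$ with upper corner $b'$, \eqref{eq:round} gives
\[
D(a,s)-D(a,b)\le D(a',s)-D(a',b')+3 .
\]
So the extension satisfies $c(\hat s_Q,b)\le\e^3C'$ for $b\in Q^+$. It takes at most $J$ values and has $D(a,s)\le2+\log C'$. Hence, for every parameter point $b$,
\[
c(\hat s_Q,b)\le\e^2C'J\,\e^{-\operatorname{dist}(b,Q)^2}.
\]

\emph{Step 3: gluing.} Put $\hat s(a)=\hat s_Q(a)$, where $Q$ is the cube to which $a$ is assigned. Then $c(\hat s,b)\le\sum_Qc(\hat s_Q,b)$. For each $j$, exactly one $Q\in\mathcal Q_j$ has $b\in Q^+$. The other cubes of $\mathcal Q_j$ are $Q+Av$ with $v\in\Z^d\setminus\{0\}$, and $\operatorname{dist}(b,Q+Av)\ge r|v|/2$. By \eqref{eq:r0},
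\[
c(\hat s,b)\le(d+1)(\e^3+\e^2)C'=O\big(2^dd^3\log^2(2d)\big)=O(d^42^d).\qedhere
\]
\end{proof}

\begin{proof}[Proof for IID distributions]
Let $\hat\lambda$ be the estimator just constructed for $d+1$ Poisson variables, and put $\hat s(x)=s(\hat\lambda(N(x)))$. By \eqref{eq:poisson},
\[
c(\hat s,\theta)\le c(\hat\lambda,n\theta)=O(d^42^d)
\]
for $\theta$ in the open simplex. The left-hand side is continuous in $\theta$, so the bound holds on the closed simplex.
\end{proof}

\begin{proof}[Proof for regular models]
Let $\zeta$ be the net estimator constructed for $\{\mathcal N(\theta,\Id)\}_{\theta\in\R^d}$, and let $C''=\sup_\theta c(\zeta,\theta)=O(d^42^d)$. Taking $\theta=z$ shows that $|\zeta(z)-z|^2\le2\log C''$ for all $z$.

Use the shifted grids with $r=n^{-1/4}$. If $\hat\theta_n$ is assigned to a cube $Q$ with centre $z_Q$, put
\[
L_Q=(nI(z_Q))^{1/2},\qquad\hat s_n=L_Q^{-1}\zeta(L_Q\hat\theta_n).
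\]
Use a fixed default value if $z_Q$ or $\hat s_n$ lies outside $\Theta_0$.

Let $\theta_n\to\theta_0\in\Theta_0$, and let $G=\{\rho_n\le\varepsilon_n,\ \sqrt n|\hat\theta_n-\theta_n|\le R\}$, with $\varepsilon_n$ as in the proof of Theorem~\ref{thm:main}(a). For large $n$, only the $d+1$ cubes with $\theta_n\in Q^+$ occur on $G$, and the default value is not used there. On $G$ the quantity $\sqrt n|\hat s_n-\hat\theta_n|$ is bounded and $I(z_Q)\to I(\theta_0)$. So, uniformly on $G$,
\[
\frac{p_{\theta_n}(x)}{p_{\hat s_n(x)}(x)}=(1+o(1))\frac{\varphi(z-L_Q\theta_n)}{\varphi(z-\zeta(z))},\qquad z=L_Q\hat\theta_n .
\]
Lemma~\ref{lem:envelope} gives $C_M(\hat s_n,\theta_n)\le(1+o(1))(d+1)C''+M\,\PP_{\theta_n}(G^c)$. Let $n\to\infty$ and then $R\to\infty$, and use the compactness of $\Theta_1$.
\end{proof}

\section{Proofs for randomness tests}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
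Write $E(\cdot,y)$ as the limit of a sequence $0=E_0\le E_1\le\dots$ of finitely supported rational-valued functions, computable from $y$. Put
\[
f(x\mid\PP,y)=\tfrac12\sup\{E_j(x):\ \EE_\PP E_j<2\}.
\]
This function is l.s.c., and $\EE_\PP f\le1$ by monotone convergence. For $\PP\in\mathcal P_y$ it equals $E/2$. So $E(x,y)\le^\times\uut(x\mid\PP,y)$ for all $\PP\in\mathcal P_y$, with one constant, and we can take the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We omit the index $y$, and denote the maximum in the statement by $G$. By Lemma~\ref{lem:envelope}, $C=C(\hat s)$ is the maximum of the computable function $c(\hat s,\cdot)$ on a rational polytope. So $C$ is computable from $y$. Lemma~\ref{lem:trim}, applied to $\uut(x\mid\PP_{\hat s(x)},y)/C$ (extended by zero outside $\mathcal X_y$), gives $G\le^\times C$.

For the reverse inequality, find by search a rational $\theta^*$ and points $x_s\in\hat s^{-1}(s)$, one for each $s$ in the range of $\hat s$, such that
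\[
\sum_s\frac{\PP_{\theta^*}(x_s)}{\PP_s(x_s)}>\frac C2 .
\]
The finitely many distributions $\PP_s$ are distinct. So we can compute a rational $\eta$ with $0<\eta<\min_s\PP_s(x_s)$ for which the effectively open sets
\[
O_s=\{\PP:\ |\PP(x)-\PP_s(x)|<\eta\ \text{ for all }x\in\mathcal X_y\}
\]
are disjoint. Put $f(x\mid\PP,y)=1/(2\PP_s(x_s))$ if $\PP\in O_s$ and $x=x_s$ for some $s$, and $f=0$ otherwise. This function is l.s.c., and $\EE_\PP f\le1$ for every $\PP$, because $\PP(x_s)\le2\PP_s(x_s)$ on $O_s$. So $f$ is a uniform test, and
\begin{align*}
\frac C4\le\EE_{\theta^*}f(X\mid\PP_{\hat s(X)},y)&\le^\times\EE_{\theta^*}\uut(X\mid\PP_{\hat s(X)},y)\\
&\le G\,\EE_{\theta^*}\uut(X\mid\PP_{\theta^*},y)\le G.\qedhere
\end{align*}
\end{proof}

\end{document}
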